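# A Short Proof that TD(0) and Q-Learning Converge in Partially Observable Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) algorithms are often run on observations that do not reveal the state of the environment. Singh, Jaakkola and Jordan (1994) showed that TD(0) and Q-learning still converge with probability one in an ergodic partially observable Markovian decision process (POMDP), provided the learning rates satisfy the usual conditions and are non-increasing. The shortest later proofs that we know treat only one schedule of learning rates. This paper gives a short proof of the full theorem, including history-dependent rates and unbounded payoffs. We evaluate the temporal-difference errors at the intended limit, show that their weighted series converges, and add the tail of that series to the learner's error. The payoffs then cancel, and what remains contracts along each sample path. No theorem of stochastic approximation is used. A three-state example shows that the monotonicity condition cannot be deleted.

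## 1 INTRODUCTION

An agent with imperfect sensors can run TD(0) (Sutton, 1988) or Q-learning (Watkins and Dayan, 1992) by indexing its table with observations in place of states. The classical convergence proofs (Jaakkola *et al.*, 1994; Tsitsiklis, 1994) then no longer apply. They need each update, given the past, to be an unbiased sample of a backup, and in a POMDP the past carries information about the hidden state. Singh, Jaakkola and Jordan (1994, Theorems 1 and 2) nevertheless identified the limits of both algorithms.

We prove those theorems from two facts. The first is deterministic: the algorithm converges to a given table whenever the temporal-difference errors *of that table*, weighted by the learning rates, form a convergent series at every entry. The second concerns a finite Markov chain: such a series converges when the errors average to zero. The equations of Singh *et al.* say precisely that they do.

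## 2 PREVIOUS APPROACHES

The original proof studies a semi-batch algorithm and bounds its bias in terms of the batch length. It then invokes two theorems of Jaakkola *et al.* (1994), one for convergence and one for the passage to on-line updates.

Some later work uses the general theory of stochastic approximation with Markov noise. Chandak *et al.* (2024) use the ODE method, with bounded payoffs and one sequence of rates for the whole table. Eberhard *et al.* (2026) treat a variant of Q-learning through the stability theorem of Liu *et al.* (2025). Kara (2026) treats TD(0) with linear function approximation, using a Poisson equation for an error term that depends on the iterates, together with stopping times and a separate boundedness argument.

The simplest proofs known to us, and the closest to ours, are those of Kara and Yüksel (2023, 2024) and their adaptation by Seyedsalehi *et al.* (2023). We take from them the idea of measuring the noise only at the limit and using the contraction property of each *sampled* backup. For MDPs this idea appears in Wainwright (2019). These proofs split the error into two or three auxiliary recursions and finish with a case analysis around a threshold. They require the rate $1/(n+1)$ at the $n$th visit to an entry, which turns the noise recursion into a sample average. Sinha *et al.* (2024) state a version with general rates and no monotonicity condition; we return to it in Section 5.2.

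Our other devices are also borrowed. Writing dependent noise as a martingale difference plus a telescoping term goes back to Gordin (1969) and, in stochastic approximation, to Métivier and Priouret (1984). Adding future noise to an iterate is a form of the perturbed-state method (Kushner and Yin, 2003). Following each entry along its own visits is familiar as well (see, e.g., Peng, 2026). The contribution here is to combine these devices so that the full theorem follows in a few lines.

## 3 PROBLEM FORMULATION

The sets $\mathcal S$ of states, $\mathcal X$ of observations and $\mathcal A$ of actions are finite, and $0<\gamma<1$ is the discount factor. State $s$ emits observation $X$ with probability $P(X|s)$. The agent chooses action $a$ with probability $\pi(a|X)$, and the state moves to $s'$ with probability $P^a(s,s')$. Write $P^a(s,X')=\sum_{s'}P^a(s,s')P(X'|s')$.

Let $r_t$ be the payoff and $\alpha_t\ge0$ the learning rate at step $t$. The history $\mathcal F_t$ contains the triple $z_t=(s_t,X_t,a_t)$, the rate $\alpha_t$, and everything from earlier steps, including payoffs. The triples form a finite Markov chain with respect to $(\mathcal F_t)$. As in the theory for MDPs, $E\{r_t|\mathcal F_t\}=R^{a_t}(s_t)$, and $\mathrm{Var}\{r_t|\mathcal F_t\}$ is bounded by a constant. The initial state and the initial table are arbitrary.

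**Assumption 1:** Under $\pi$ the chain of states has a unique stationary distribution $P^\pi(s)$, and every observation has positive stationary probability.

The first part follows from the ergodicity assumed by Singh *et al.* The second is needed for the conditional probabilities in their theorems to be defined. The chain of triples then has the unique stationary distribution
$$\mu(s,X,a)=P^\pi(s)P(X|s)\pi(a|X).$$
We write $P^\pi(s|X)$ and $P^\pi(s|X,a)$ for conditional probabilities under $\mu$.

Both algorithms keep a finite table $\theta_t$. At step $t$ they move one entry $i_t$ toward a target and leave the others unchanged:
$$\theta_{t+1}(i_t)=\theta_t(i_t)+\alpha_t\,[\,T_t(\theta_t)-\theta_t(i_t)\,].\tag{1}$$
In both, the target satisfies
$$|T_t(\theta)-T_t(\theta')|\le\gamma\|\theta-\theta'\|\tag{2}$$
on every sample path, where $\|\cdot\|$ is the maximum norm.

**Assumption 2:** With probability one, for each entry $i$,
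$$\sum_{t:\,i_t=i}\alpha_t=\infty,\qquad \sum_{t:\,i_t=i}\alpha_t^2<\infty,$$
and the rates used at the successive updates of $i$ are non-increasing.

In particular $\alpha_t\to0$. The rates may depend on the history, and those of different entries need not be related. Appendix A checks that schedules stated in terms of elapsed time are included.

Besides the strong Markov property, we use two textbook results from probability.

* *Ergodic theorem.* If a finite Markov chain has a unique stationary distribution $\mu$, then from any start the fraction of time spent at $z$ tends to $\mu(z)$ with probability one (Norris, 1997, Section 1.10, applied to the recurrent class).
* *Martingale convergence.* If $m_n$ are martingale differences with $\sum_nE\{m_n^2\}<\infty$, then $\sum_nm_n$ converges with probability one (Williams, 1991, Section 12.1).

### 3.1 CANCELLING THE PAYOFFS

The first fact is about a single path and involves no probability.

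**Fact 1:** Suppose that Equations 1 and 2 hold, that $0\le\alpha_t\le1$ for all large $t$, and that $\sum_{t:\,i_t=i}\alpha_t=\infty$ for each $i$. Let $\bar\theta$ be any table, and put $\delta_t=T_t(\bar\theta)-\bar\theta(i_t)$. If the series $\sum_{t:\,i_t=i}\alpha_t\delta_t$ converges for each $i$, then $\theta_t\to\bar\theta$.

**Proof:** Discard finitely many steps so that $0\le\alpha_t\le 1$ throughout. Define
$$w_t(i)=\sum_{k\ge t:\;i_k=i}\alpha_k\delta_k,\qquad u_t=\theta_t-\bar\theta+w_t .$$
Tails of convergent series tend to zero, so $w_t\to0$, and it suffices to show that $u_t\to0$. At step $t$ only the entry $i=i_t$ of $u_t$ changes. Since $w_{t+1}(i)=w_t(i)-\alpha_t\delta_t$, Equation 1 gives
$$u_{t+1}(i)=(1-\alpha_t)\,u_t(i)+\alpha_t\,y_t,\qquad y_t=T_t(\theta_t)-T_t(\bar\theta)+w_t(i).\tag{3}$$
By Equation 2,
$$|y_t|\le\gamma\|u_t\|+2\|w_t\|.\tag{4}$$

Choose $M\ge\|u_0\|$ with $\gamma M+2\sup_t\|w_t\|\le M$. Equations 3 and 4 give $\|u_t\|\le M$ by induction, so $L=\limsup_t\|u_t\|$ is finite.

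Let $c>\gamma L$. By Equation 4, $|y_t|\le c$ for all large $t$. Hence at every sufficiently late update of $i$,
$$|u_{t+1}(i)|-c\;\le\;(1-\alpha_t)\,\big(|u_t(i)|-c\big).$$
The product of these factors $1-\alpha_t$ tends to zero, because the rates of $i$ have infinite sum. Thus $\limsup_t|u_t(i)|\le c$ for each of the finitely many entries, that is, $L\le c$. It follows that $L\le\gamma L$, and so $L=0$.

□

### 3.2 AVERAGING OVER THE HIDDEN STATE

The second fact does not involve the iterates.

**Fact 2:** Let $B$ be a set of triples with $\mu(B)>0$. Suppose that, with probability one, the rates used at the visits to $B$ are non-increasing and square-summable. Let $\delta_t$ be $\mathcal F_{t+1}$-measurable, with $E\{\delta_t|\mathcal F_t\}=g(z_t)$ and with $\mathrm{Var}\{\delta_t|\mathcal F_t\}$ bounded by a constant. If $\sum_{z\in B}\mu(z|B)g(z)=0$, then $\sum_{t:\,z_t\in B}\alpha_t\delta_t$ converges with probability one.

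**Proof:** Let $\tau_0<\tau_1<\cdots$ be the times of the visits to $B$, of which there are infinitely many by the ergodic theorem. Put $Y_n=z_{\tau_n}$, $\beta_n=\alpha_{\tau_n}$ and $\mathcal G_n=\mathcal F_{\tau_n}$. By the strong Markov property, $(Y_n)$ is a Markov chain on $B$ with respect to $(\mathcal G_n)$. Let $K$ be its transition matrix, and regard $g$ as a vector indexed by $B$.

From any start, the fraction of the visits to $B$ that occur at $z$ tends to $\mu(z|B)$, so $\frac1n\sum_{k<n}g(Y_k)\to0$. Taking expectations of these bounded averages gives $\frac1n\sum_{k<n}K^kg\to0$. Therefore
$$g=\lim_{n\to\infty}\frac1n\sum_{k<n}(I-K^k)g .$$
Each $(I-K^k)g$ lies in the range of $I-K$, a finite-dimensional and hence closed subspace. So $g=h-Kh$ for some vector $h$.

Set $d_n=\delta_{\tau_n}+h(Y_{n+1})-h(Y_n)$. This is $\mathcal G_{n+1}$-measurable, and
$$E\{d_n|\mathcal G_n\}=(g+Kh-h)(Y_n)=0,\qquad E\{d_n^2|\mathcal G_n\}\le C$$
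for a constant $C$. The terms of our series are
$$\beta_n\delta_{\tau_n}=\beta_n\,[\,h(Y_n)-h(Y_{n+1})\,]+\beta_nd_n .\tag{5}$$

The first terms on the right form a convergent series by Dirichlet's test: $\beta_n$ decreases to zero, and the partial sums of the brackets telescope and so are bounded.

For the second terms, fix an integer $N$. The martingale differences $\beta_nd_n\mathbf 1\{\beta_0^2+\cdots+\beta_n^2\le N\}$ have second moments summing to at most $CN$, so their series converges with probability one. On almost every path there is an $N$ for which all the indicators equal one. Hence $\sum_n\beta_nd_n$ converges with probability one.

□

## 4 POLICY EVALUATION

### 4.1 WHY DOES TD(0) CONVERGE?

TD(0) is Equation 1 with table $V_t$, entry $i_t=X_t$ and target $T_t(V)=r_t+\gamma V(X_{t+1})$. This target satisfies Equation 2.

**Theorem 1** (Singh *et al.*, 1994)**:** Under Assumptions 1 and 2, TD(0) converges with probability one to the unique solution of
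$$V(X)=\sum_{s}P^\pi(s|X)\sum_a\pi(a|X)\Big[R^a(s)+\gamma\sum_{X'}P^a(s,X')V(X')\Big],\qquad X\in\mathcal X.\tag{6}$$

**Proof:** The right side is a $\gamma$-contraction in the maximum norm, so there is a unique solution $\bar V$. The error $\delta_t=T_t(\bar V)-\bar V(X_t)$ differs from $r_t$ by a bounded amount, so its conditional variance is bounded. Its conditional mean is $g(z_t)$, where
$$g(s,X,a)=R^a(s)+\gamma\sum_{X'}P^a(s,X')\bar V(X')-\bar V(X).$$
For $B=\mathcal S\times\{X\}\times\mathcal A$, Equation 6 says that $\sum_{z\in B}\mu(z|B)g(z)=0$. Apply Fact 2 for each $X$, and then Fact 1.

□

Singh *et al.* write the action averages in Equation 6 as $R^\pi(s)$ and $P^\pi(s,X')$. We display them because, when a state can emit several observations, they must be taken under $\pi(\cdot|X)$ for the observation $X$ being updated.

## 5 LEARNING CONTROL

### 5.1 WHY DOES Q-LEARNING CONVERGE?

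Q-learning is Equation 1 with table $Q_t$, entry $i_t=(X_t,a_t)$ and target $T_t(Q)=r_t+\gamma\max_{a'}Q(X_{t+1},a')$. Equation 2 holds because the maxima of two vectors differ by at most their distance in the maximum norm.

**Theorem 2** (Singh *et al.*, 1994)**:** Let the learning policy be persistently exciting, so that $\pi(a|X)>0$ for all $X$ and $a$. Under Assumptions 1 and 2, Q-learning converges with probability one to the unique solution of
$$Q(X,a)=\sum_sP^\pi(s|X,a)\Big[R^a(s)+\gamma\sum_{X'}P^a(s,X')\max_{a'}Q(X',a')\Big],\qquad (X,a)\in\mathcal X\times\mathcal A.\tag{7}$$

**Proof:** The right side is again a $\gamma$-contraction, so there is a unique solution $\bar Q$. The error $\delta_t=T_t(\bar Q)-\bar Q(X_t,a_t)$ differs from $r_t$ by a bounded amount, so its conditional variance is bounded. Its conditional mean is $g(z_t)$, where
$$g(s,X,a)=R^a(s)+\gamma\sum_{X'}P^a(s,X')\max_{a'}\bar Q(X',a')-\bar Q(X,a).$$
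The set $B=\mathcal S\times\{X\}\times\{a\}$ has $\mu(B)>0$, and Equation 7 says that $\sum_{z\in B}\mu(z|B)g(z)=0$. By Fact 2, with probability one the series $\sum_{t:\,i_t=i}\alpha_t\delta_t$ converges for every entry $i$. On each such path Fact 1 gives $Q_t\to\bar Q$.

□

### 5.2 CAN MONOTONICITY BE DROPPED?

Monotonicity of the rates was used once, for the telescoping term in Equation 5. In an MDP, $g$ vanishes on $B$, so one may take $h=0$ and that term is absent. With hidden state some such condition is needed.

**Fact 3:** Theorems 1 and 2 become false if monotonicity is deleted from Assumption 2. This is so even for an irreducible aperiodic chain and rates that depend only on visit counts.

**Proof:** Take one action, so that the two algorithms coincide, and three states $1a$, $1b$ and $2$. The first two emit observation 1 and the third emits observation 2. The chain starts at $1a$. It moves from $1a$ to $1b$, from $1b$ to $2$, and from $2$ to either $1a$ or $2$ with equal probability. The payoffs in the three states are $2$, $0$ and $1$. The stationary distribution is $(\frac14,\frac14,\frac12)$, so each observation has mean payoff one, and $\bar Q\equiv1/(1-\gamma)$.

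For observation 2, use the rate $1/k$ at visit $k$. For observation 1, use $1/k$ at visit $2k-1$ and $1/(2k)$ at visit $2k$. Both summability conditions hold with probability one.

On a path with $Q_t\to\bar Q$, the bracket in Equation 1 equals $r_t-1+o(1)$. Odd visits to observation 1 occur at $1a$ and even visits at $1b$. Visits $2k-1$ and $2k$ therefore together change that entry by
$$\frac{1+o(1)}{k}-\frac{1+o(1)}{2k}=\frac{1+o(1)}{2k}.$$
These changes have infinite sum, which contradicts convergence. Thus $Q_t\to\bar Q$ has probability zero.

□

This example meets the hypotheses of Theorem 1 in the arXiv version of Sinha *et al.* (2024), with period one and the current observation as agent state. That statement therefore needs a further condition on the rates.

## 6 DISCUSSION

The proof works directly with the on-line algorithm. It needs no batches, limiting differential equation or stability theorem, and it never takes the expectation of a quantity involving $Q_t$. The Poisson equation $g=h-Kh$ is solved for one fixed vector per entry, so there is no dependence on the iterates to control.

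The saving over the proofs of Kara and Yüksel and of Seyedsalehi *et al.* comes from the choice of correction. They subtract a running average of *past* noise, which is a recursion whose convergence must itself be proved. We add the sum of *future* noise, which tends to zero as soon as it exists. The inequality $L\le\gamma L$ then replaces the threshold cases and the repeated shrinking of bounds.

The theorem of Kara and Yüksel (2024) is more general in another direction. For their particular rates it needs only the convergence of empirical averages, whereas Fact 2 uses the finite hidden chain of the original theorem.

## 7 Conclusion

The convergence theorems of Singh, Jaakkola and Jordan rest on two independent facts. Discounting makes the algorithm converge to any table whose weighted errors form convergent series. Ergodicity and non-increasing rates make those series converge for the table whose errors average to zero over the hidden state.

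## A Learning rates indexed by elapsed time

The conditions on the rates can also be read as conditions on a schedule $\rho_t(i)$ that is defined at every step but used only when $i$ is updated, so that $\alpha_t=\rho_t(i_t)$. Suppose that, with probability one, $\rho_t(i)$ is non-increasing in $t$, $\sum_t\rho_t(i)=\infty$ and $\sum_t\rho_t(i)^2<\infty$. We check that Assumption 2 follows.

Monotonicity and square-summability pass to the subsequence of update times $\tau_n$ of $i$. By the ergodic theorem these times have positive density. So on almost every path there is an integer $D$ with $\tau_n\le Dn$ for all $n\ge1$, and then
$$\sum_{n\ge1}\rho_{\tau_n}(i)\;\ge\;\sum_{n\ge1}\rho_{Dn}(i)\;\ge\;\frac1D\sum_{t\ge D}\rho_t(i)\;=\;\infty .$$

□
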